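# Learning-to-Defer without Information Conditions via Block Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral router that always takes the action of least predicted cost may never discover that an unconsulted expert is better. Montreuil et al. (2026) exclude this by assuming that live feedback reveals cost differences or that the candidate models are separated. We remove both conditions for candidates with memory $b$, one of which is accurate. Our router tests $L$ candidates on blocks of an archive of $N$ dates and routes greedily. Apart from approximation terms and an additive $O(b\log(LT))$, its regret over $T$ rounds is $O(T\sqrt{b\log(LT)/N})$, for any number of experts. For large dictionaries this rate is minimax among all routers, including those that explore. The same router keeps the earlier cost-contrast guarantee. For stable switching state-space models with unknown parameters, we verify every hypothesis and obtain regret $\tilde O(T/\sqrt N+1)$.

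## 1 Introduction

In learning-to-defer (L2D), a system chooses between its own prediction and that of a paid expert (Madras et al., 2018; Mozannar and Sontag, 2020). Montreuil et al. (2026) bring this choice to time series. Their router aggregates switching state-space models, calibrates them on an archive that records every expert, and acts greedily during deployment, when only the consulted expert is seen.

Their regret theorems need an accurate candidate and one of two information conditions. Either the errors on the observed channels control the errors in all cost differences, or each inaccurate candidate stays separated from a reference. Both conditions concern the realized run, and neither follows from the model being correct.

We ask whether accuracy is enough. The archive tests predictions made with everything observed. Deployment needs predictions about unobserved experts, made from a history that the router itself has selected, with weights that react to the same history. We connect the two by testing the joint law of consecutive dates. For candidates that forget, this law controls prediction under every selection rule.

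**Contributions.**

**i) Regret without information conditions.** One greedy router satisfies both the earlier cost-contrast bound and a new bound that needs neither contrast nor separation (Theorem 1, Corollary 2).

**ii) Switching models with unknown parameters.** For stable switching linear systems with constant features, accuracy is proved rather than assumed. Regret is sublinear as soon as $N/\log^2T\to\infty$ (Theorem 3).

**iii) Matching lower bounds.** The joint dependence on memory, archive length, and dictionary size is optimal (Theorem 4). Moment-score calibration cannot attain it, and fast mixing cannot replace memory (Proposition 5).

## 2 Related Work

**Greedy learning.** The closest work is Montreuil et al. (2026), from which we take the protocol, comparator, routing rule, and moment score. Other guarantees for greedy bandit algorithms use diverse contexts (Bastani et al., 2021) or self-identifiability, which characterizes success for finite classes with independent contexts (Slivkins et al., 2025). Banihashem et al. (2023) quantify failure after a warm start. With exploration, regret $O(\sqrt{KT\log L})$ is attainable for $K$ actions (Foster and Rakhlin, 2020; Neu et al., 2024). This is preferable for small pools and long horizons, but it is vacuous when $K\ge T$.

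**Historical information.** For independent data, $\sqrt{\log L/N}$ is the usual model-selection rate. Tan and Xu (2026, Proposition 8) avoid exploration in discounted partially observed control, using independent offline trajectories and a coverage coefficient. We use one dependent trajectory and no coverage coefficient, and we compete with the best action given the router's own history. Sharan et al. (2018) and Han et al. (2024) relate memory to prediction when the whole sequence is observed.

**Tools.** Our tests are Scheffé tests (Devroye and Lugosi, 2001) on separated blocks (Yu, 1994). Levy et al. (2025) use stability of exponential weights to handle delayed feedback; we need a multi-step version. Our filtering lemma adapts the two-copy local Doeblin argument of Douc et al. (2009) and the change of initial law used by Chigansky and Liptser (2004). One counterexample follows an idea of Kaijser (1975).

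## 3 Background

### 3.1 Sequential Deferral

Before round $t$, the router holds information $\mathcal P_t$, including the available experts $\mathcal E_t\subseteq\{1,\dots,K\}$. It forms an internal forecast $h_{t,0}=f_t$ and selects $I_t\in\mathcal A_t=\{0\}\cup\mathcal E_t$. Action $k$ costs $C_{t,k}=(h_{t,k}-y_t)^2+\beta_k$, with $\beta_0=0$ and $0\le\beta_k\le\beta_{\max}$. Targets and forecasts lie in $[-B,B]$, so costs are at most $C_*=4B^2+\beta_{\max}$. The router then sees $y_t$ and $h_{t,I_t}$.

Let $C^\star_{t,k}$ be the cost when $f_t$ is replaced by $y_t^\star=\mathbb E[y_t\mid\mathcal P_t]$. The regret is

$$
\operatorname{Reg}_T=\mathbb E\sum_{t=1}^T\Big(C_{t,I_t}-\min_{k\in\mathcal A_t}\mathbb E[C^\star_{t,k}\mid\mathcal P_t]\Big).
$$

It bounds the regret against any other predictable internal forecast.

Put $\tilde y_t=(y_t+B)/(2B)$, and let $a_t^\star,c^\star_{t,k}$ be the true conditional means of $\tilde y_t$ and $C_{t,k}/C_*$. Candidate $j$ supplies a predictive law $q_{t,j}$ with corresponding means $a^0_{t,j},c^0_{t,j,k}$. Dropping the superscript means applying $v\mapsto(1-\epsilon)v+\epsilon/2$, with $0<\epsilon<1$. Dropping $j$ means averaging with weights $w_{t,j}$. The greedy rule is

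$$
f_t=2Ba_t-B,\qquad I_t\in\arg\min_{k\in\mathcal A_t}c^0_{t,k},\tag{1}
$$

with ties broken toward the smallest index. With $\ell_{\rm B}(z,q)=-z\log q-(1-z)\log(1-q)$ and Bernoulli divergence $\operatorname{kl}$, define

$$
\begin{aligned}
\ell_{t,j}&=\tfrac12\{\ell_{\rm B}(\tilde y_t,a_{t,j})+\ell_{\rm B}(C_{t,I_t}/C_*,c_{t,j,I_t})\},\\
\Delta_{t,j}&=\operatorname{kl}(a_t^\star,a_{t,j})+\operatorname{kl}(c^\star_{t,I_t},c_{t,j,I_t}).
\end{aligned}
$$

### 3.2 The Existing Guarantees

The *cost-contrast condition* asks for a constant $\Lambda\ge0$ and predictable $\xi_t\ge0$ such that, almost surely and for all available $k$,

$$
|(c^0_{t,I_t}-c^0_{t,k})-(c^\star_{t,I_t}-c^\star_{t,k})|
\le\Lambda\|(a^0_t-a^\star_t,\;c^0_{t,I_t}-c^\star_{t,I_t})\|_2+\xi_t.\tag{2}
$$

Under (2), Theorem 2 of Montreuil et al. (2026) gives $\operatorname{Reg}_T\le F(\mathcal B_T)$, where $\mathcal B_T=\min_j\{2\log(1/w_{1,j})+\mathbb E\sum_t\Delta_{t,j}\}$ and

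$$
F(x)=C_*\Lambda\sqrt{Tx/2}+C_*\Lambda\epsilon T/\sqrt2+C_*\mathbb E\sum_t\xi_t+2B^2x .
$$

Their Theorem 3 replaces (2) by a pathwise lower bound on the cumulative squared difference between the forecasts of each inaccurate candidate and a reference.

## 4 Screening and Routing

We first describe what the two phases observe, then state the assumptions, the router, and its guarantees.

### 4.1 Complete Records and Selective Access

The *record* $O_t=(O_{t,0},\dots,O_{t,K})$ takes values in a standard Borel space. Given $\mathcal P_t$, channel $0$ determines the target and channel $k$ determines expert $k$'s forecast, through known maps. The archive contains every channel at dates $-N+1,\dots,0$. Deployment reveals channels $0$ and $I_t$.

Contexts and availability are exogenous: they are arbitrary functions of the observed past and a random seed. Let $\mathcal F_s$ be generated by the seed and all complete records through date $s$.

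The candidates $Q_1,\dots,Q_L$ are stationary laws for the records, such as switching models with fixed parameters. Let $W$ list the channels observed at the last $b\ge1$ dates and their values, omitting dates before the archive. The *window predictor* $\pi_j(W)$ is the conditional law of the next record under $Q_j$ given those values, with the list of channels treated as fixed. We use $q_{t,j}=\pi_j(W)$.

### 4.2 Memory and Accuracy

Write $\operatorname{TV}$ for total variation distance and put $\tau=3b+1$. The first assumption concerns only the candidates.

**Assumption 1 (Memory).** *Draw records from any $Q_j$ and let $X=O_{1:b}$. At dates $b+1,\dots,2b$, reveal sets of channels containing $0$, chosen by any rule that depends on $X$ and the values revealed since. The resulting window $W$ satisfies*

$$
\mathbb E\operatorname{TV}\big(Q_j(O_{2b+1}\in\cdot\mid X,W),\,\pi_j(W)\big)\le\eta .
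$$

The second asks that one unknown candidate $j^\circ$ approximate the truth, which need not itself be stationary. Let $Q_j^{\rm blk}$ be the law of $2b+1$ consecutive records. Whenever the dates involved lie in $[-N+1,T]$, put

$$
\begin{aligned}
\alpha_s&=\operatorname{TV}\big(\operatorname{Law}(O_{s+b+1:s+\tau}\mid\mathcal F_s),\;Q^{\rm blk}_{j^\circ}\big),\\
\alpha'_s&=\operatorname{TV}\big(\operatorname{Law}(O_{s+1:s+b+1}\mid\mathcal F_s),\;Q_{j^\circ}(O_{s+1:s+b+1}\in\cdot\mid O_{s-b+1:s})\big).
\end{aligned}
$$

Let $\chi_t$ be the average of $(p-q)^2/[q(1-q)]$ over the two scored quantities, where $p$ is the true conditional mean and $q$ is the smoothed forecast of $j^\circ$. This is the reference error of Montreuil et al. (2026).

**Assumption 2 (Accuracy).** *With probability at least $1-\delta$, all $\alpha_s,\alpha'_s$ are at most $\kappa$ and $\sum_{t=1}^T\chi_t\le A$.*

Neither assumption says how the other candidates differ from $j^\circ$, or that live feedback can expose them.

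### 4.3 Block Screening and Predictive Adaptation

Divide each phase into periods of $\tau$ dates, and call the last $2b+1$ records of a period a *block*. The archive provides $n_0=\lfloor N/\tau\rfloor$ blocks. Before round $t$, deployment provides channel $0$ of $n(t)=\lfloor(t-1)/\tau\rfloor$ further blocks. Set

$$
\lambda=\log\frac{2L(T+1)}\delta,\qquad \rho_n=\kappa+\sqrt{\frac\lambda{2n}},\qquad\rho_0=\infty .
$$

For each unordered pair $\{i,j\}$, fix an event attaining the total variation distance between their block laws, taken empty if the laws agree. A test on $n$ blocks *flags* $j$ if, for some $i$, the frequency of this event differs from its $Q_j$-probability by more than $\rho_n$. Live tests use the same construction for the channel-$0$ marginals. Flags are permanent. For $0<\zeta\le1$, the weights are

$$
w_{t,j}\propto\zeta^{\mathbf 1\{j\text{ is flagged before round }t\}}\exp\Big(-\tfrac12\sum_{1\le s<t}\ell_{s,j}\Big).\tag{3}
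$$

The learning rate is half that of the earlier router, which lets us control how fast the weights move.

> **Algorithm 1: Screened greedy deferral**
>
> **Require:** archive; candidates; $b,\kappa,\delta,\epsilon,\zeta,T$.
> 1. Test the candidates on the $n_0$ archive blocks.
> 2. For $t=1,\dots,T$:
>    - Compute the window predictors and the weights (3).
>    - Choose $f_t$ and $I_t$ by (1).
>    - Observe channels $0$ and $I_t$, and compute the scores $\ell_{t,j}$.
>    - If $\tau$ divides $t$, test the candidates on channel $0$ of the $t/\tau$ live blocks.

### 4.4 Memory and Regret

Let $D_j=\operatorname{TV}(Q_j^{\rm blk},Q^{\rm blk}_{j^\circ})$, and let $D_j^0$ be the same distance for channel $0$ alone. Define

$$
\begin{aligned}
\omega_t&=\max\{D_j:\;D_j\le2\rho_{n_0},\;D^0_j\le2\rho_{n(t)}\},\\
\bar{\mathcal B}_T&=\min_j\Big\{4\log L+4\log(1/\zeta)\Pr(j\text{ is ever flagged})+\mathbb E\sum_t\Delta_{t,j}\Big\}.
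\end{aligned}
$$

Thus $\omega_t$ is the largest block error that can escape both the archive and the targets seen so far. Expectations include the archive.

**Theorem 1 (Greedy regret with and without cost contrasts).** *Algorithm 1 satisfies both of the following.*

*(i) For any truth, without Assumptions 1 and 2, condition (2) implies $\operatorname{Reg}_T\le F(\bar{\mathcal B}_T)$.*

*(ii) Under Assumptions 1 and 2, if $\zeta\le\delta e^{-A/2}/L$, then*

$$
\frac{\operatorname{Reg}_T}{C_*}\le12\sum_{t=1}^T\omega_t+T\Big(24\kappa+6\eta+60\delta+\frac\epsilon2\Big)+\tau(3\bar{\mathcal B}_T+1).
$$

*Moreover, $j^\circ$ is flagged with probability at most $2\delta$.*

Part (i) is the earlier guarantee, with model-selection cost at most $4\log(L/\zeta)$ in place of the earlier bound $2\log(L/\zeta)$. Part (ii) involves no $\Lambda$, no $\xi_t$, and no separation.

**Corollary 2 (Explicit rates).** *Under Assumptions 1 and 2, take $\epsilon=\delta=1/(T+1)$ and $\zeta=\delta e^{-A/2}/L$. Put $R=T(\kappa+\eta)+b(\lambda+A)$. The following bounds on $\operatorname{Reg}_T/C_*$ hold simultaneously, with absolute constants.*

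*(i) With no further condition, $O(T\sqrt{b\lambda/N}+R)$.*

*(ii) If $D_j\le\Lambda'D^0_j$ for all $j$, where $\Lambda'\ge1$, then $O(\Lambda'(\sqrt{bT\lambda}+T\kappa)+R)$, even when $N=0$.*

*(iii) Let $4\kappa\le\gamma\le1$ with $\gamma>0$. Suppose each $j$ with $D_j>\kappa$ has $D^0_j\ge\gamma$, or has $D_j\ge\gamma$ while $N\ge36b\lambda/\gamma^2$. Then $O(b\lambda/\gamma^2+R)$.*

The router need not know $\Lambda'$ or $\gamma$. Unlike (2), the condition in (ii) depends only on the dictionary, and it lets the targets reveal an error over several dates. Historical moment separation implies block separation up to the approximation terms (Appendix B.4), so (iii) also covers the earlier logarithmic-archive regime. If $j^\circ$ has exact moments, then $A=1$ is valid and $\bar{\mathcal B}_T=O(\log(eL))$. With $\xi_t=0$, Theorem 1(i) then recovers the earlier $\sqrt{T\log(eL)}$ rate.

### 4.5 Switching State-Space Models

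Let $z_t$ be a Markov chain on $M$ regimes whose transition probabilities are all at least $\pi_{\min}>0$. In a *finite-state model*, each record is drawn independently from an arbitrary law determined by $z_t$. In a *switching linear model*,

$$
\boldsymbol s_t=\boldsymbol F_{z_t}\boldsymbol s_{t-1}+\mathcal N(\boldsymbol0,\boldsymbol\Sigma_{z_t}),\qquad
O_t=\boldsymbol H\boldsymbol s_t+\mathcal N(\boldsymbol0,\boldsymbol R_{z_t}),
$$

with independent noises and $\boldsymbol s_t\in\mathbb R^d$. Let $\Theta$ contain all such models with $\|\boldsymbol F_m\|_{\rm op}\le\varrho<1$, $\|\boldsymbol H\|_{\rm op}\le H_{\max}$, and noise eigenvalues in $[q_{\min},q_{\max}]\subset(0,\infty)$. Stacking the shared and private states gives the model of Montreuil et al. (2026) with constant features, as in their experiments.

**Theorem 3 (Switching models).** *Suppose the records are stationary and independent of the seed, and put $\bar n=N+T+1$. Algorithm 1 can be tuned, without knowing the truth, to achieve the following.*

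*(i) For a dictionary of finite-state models containing the truth,*

$$
\operatorname{Reg}_T=O\big(C_*(T\sqrt{b\lambda/N}+b\lambda)\big),\qquad b=O\big(\pi_{\min}^{-2}\log(\bar n/\pi_{\min})\big),
$$

*with absolute constants, for all emission laws and all $K$.*

*(ii) For an arbitrary unknown truth in $\Theta$, using a finite net of $\Theta$ as the dictionary,*

$$
\operatorname{Reg}_T\le C_\Theta C_*\Big(\frac{T\log\bar n}{\sqrt N}+\log^2\bar n\Big).
$$

*(iii) For a fixed finite dictionary in $\Theta$ that contains the truth and has pairwise distinct channel-$0$ process laws, $\operatorname{Reg}_T=O(\log^2T)$ with $N=0$. The constant depends on the dictionary.*

Part (ii) requires no identifiability of the parameters and allows private states that the target never reveals. It gives $\tilde O(\sqrt T)$ regret when $N=T$.

## 5 Limits of Historical Supervision

Call a router *passive* if it has three properties. It applies (1) to the candidates' exact predictive laws. Its initial weights are an arbitrary, possibly randomized, function of the archive. It keeps those weights as long as all candidates have predicted the same law for the channels observed in deployment. Bayesian greedy routing is passive, as is the earlier router with exact filters. So is Algorithm 1 on the dictionary of the next theorem.

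**Theorem 4 (Archive lower bound).** *Let $b$ be even, $N,T\ge b$, and $L\ge4$. There is a dictionary of $L$ laws with $K=L$, $B=1$, and zero fees, such that Assumptions 1 and 2 hold with $\eta=\kappa=0$ and $A=\epsilon T$ whichever member is true. For every passive router, some member and availability rule give*

$$
\operatorname{Reg}_T\ge\frac T{640}\min\Big\{1,\sqrt{\frac{b\log L}N}\Big\}.
$$

*If $L\ge\max\{T^2,256\}$, the same holds for every router.*

When $b\le N\le T\le\sqrt L$ and $L\ge256$, we have $\lambda=O(\log L)$. Corollary 2(i) then shows that the minimax regret over such exact dictionaries is

$$
\Theta\big(T\min\{1,\sqrt{b\log L/N}\}\big).
$$

For smaller $L$ and $N\le T$, the bounds for passive routing agree up to $O(\sqrt{\log T})$.

**Proposition 5 (Calibration and memory).** *Fix any $N\ge1$.*

*(i) There are two candidates, one true, satisfying Assumptions 1 and 2 with $b=1$ and $\eta=\kappa=0$, on which the router of Montreuil et al. (2026) has regret at least $0.15(T-1)$. Algorithm 1 has regret $O(\log T)$ there once $N\ge57\lambda$.*

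*(ii) There are two stationary laws, each having $\alpha_s=\alpha'_s=0$ for $b=1$ when it is true, such that every passive router has regret at least $3(T-4N)/64$ under one of them, for some availability rule.*

Thus no sharper analysis of the earlier calibration could give Theorem 1(ii), and Assumption 1 cannot be replaced by mixing.

## 6 Conclusion

For candidates that forget, one accurate model and a growing archive suffice for greedy deferral, at an optimal rate and while keeping the cost-contrast guarantee. These results are statistical. They use a complete archive, known tolerances, and exact window filters rather than interacting multiple-model approximations. The net in Theorem 3(ii) is exponential in the number of parameters, and $C_\Theta$ may be exponential in the state dimension. Efficient algorithms with the same guarantee remain open.

## References

- Banihashem, K., Hajiaghayi, M., Shin, S., and Slivkins, A. (2023). Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.
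- Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
- Chigansky, P. and Liptser, R. (2004). Stability of nonlinear filters in nonmixing case. *Annals of Applied Probability*.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Douc, R., Fort, G., Moulines, E., and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Processes and their Applications*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Han, Y., Jiang, T., and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
- Kaijser, T. (1975). A limit theorem for partially observed Markov chains. *Annals of Probability*.
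- Levy, O., Erez, L., Cohen, A., and Mansour, Y. (2025). Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. arXiv:2510.09127.
- Madras, D., Pitassi, T., and Zemel, R. (2018). Predict responsibly: Improving fairness and accuracy by learning to defer. *NeurIPS*.
- Montreuil, Y., Yu, L., Carlier, A., Ng, L. X., and Ooi, W. T. (2026). Learning-to-defer in non-stationary time series via switching state-space models. arXiv:2601.22538.
- Mozannar, H. and Sontag, D. (2020). Consistent estimators for learning to defer to an expert. *ICML*.
- Neu, G., Papini, M., and Schwartz, L. (2024). Optimistic information-directed sampling. *COLT*.
- Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. *STOC*.
- Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.
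- Tan, K. and Xu, Z. (2026). From POMDP theory to deep RL with particle filters. arXiv:2610.27575.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*.

## A Notation and Reading Guide

Appendix B proves Theorem 1 and Corollary 2. It converts block distance into selective prediction error, shows that the weights move slowly, and bounds the weight on distant candidates. Appendix C verifies the assumptions for switching models. Appendix D proves the lower bounds. Throughout,

$$
e_{t,j}=\operatorname{TV}(\operatorname{Law}(O_t\mid\mathcal P_t),q_{t,j}),\qquad \bar e_t=\sum_jw_{t,j}e_{t,j}.
$$

Smoothing moves a forecast by at most $\epsilon/2$ and ensures $q(1-q)\ge\epsilon/4$. Hence

$$
\chi_t\le\frac4\epsilon\Big(e_{t,j^\circ}+\frac\epsilon2\Big)^2\le\frac{8e_{t,j^\circ}}\epsilon+2\epsilon,\tag{4}
$$

and $\chi_t\le\epsilon$ when the moments of $j^\circ$ are exact.

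## B Screened Greedy Routing: Guarantees

### B.1 From Complete Blocks to Selective Prediction

**Lemma 6 (Transfer).** *Under Assumption 1, let $u=t-\tau\ge-N$. Let $v$ be a random probability vector measurable with respect to both $\mathcal F_u$ and $\mathcal P_t$. Then*

$$
\mathbb E\sum_jv_je_{t,j}\le\eta+2\,\mathbb E\sum_jv_jD_j+2\,\mathbb E\alpha_u+2\,\mathbb E\alpha'_{u+2b}.
$$

*Proof.* Condition on $\mathcal F_u$. Let $P$ be the conditional law of

$$
Z=O_{u+1:u+b},\qquad X=O_{u+b+1:u+2b},\qquad Y=O_{t-b:t}.
$$

The router's window $W$ is now a fixed measurable function of $(Z,X,Y)$. Put $H=(Z,X,W)$. For any law $P'$ of $(Z,X,Y)$, define

$$
\Psi(P')=\operatorname{TV}\big(P'(dH,dO_t),\;P'(dH)\,\pi_j(W)(dO_t)\big).
$$

This is the expected distance between $P'(O_t\in\cdot\mid H)$ and $\pi_j(W)$. Both arguments are images of $P'$ under fixed Markov kernels, so $|\Psi(P')-\Psi(P'')|\le2\operatorname{TV}(P',P'')$.

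Consider the hybrid law $P_j=Q_j^{\rm blk}(dX,dY)\,P(dZ\mid X)$. Under $P_j$ we can write $Z=g(X,V)$, with $V$ uniform and independent of $(X,Y)$. For each value of $V$, the router's choices in the window form a rule covered by Assumption 1. Averaging over $V$ and mapping $(X,V)$ to $(X,Z)$ gives $\Psi(P_j)\le\eta$.

To pass from $P$ to $P_j$, first replace $P(dY\mid Z,X)$ by $Q_{j^\circ}(dY\mid X)$. Next replace the marginal of $X$ by its $Q_{j^\circ}$-marginal. Finally replace $Q^{\rm blk}_{j^\circ}$ by $Q_j^{\rm blk}$. These steps give

$$
\operatorname{TV}(P,P_j)\le\mathbb E[\alpha'_{u+2b}\mid\mathcal F_u]+\alpha_u+D_j .
$$

Let $\tilde e_{t,j}=\operatorname{TV}(\operatorname{Law}(O_t\mid\mathcal F_u,H),q_{t,j})$. We have shown

$$
\mathbb E[\tilde e_{t,j}\mid\mathcal F_u]=\Psi(P)\le\eta+2D_j+2\alpha_u+2\,\mathbb E[\alpha'_{u+2b}\mid\mathcal F_u].
$$

Since $\mathcal P_t\subseteq\mathcal F_u\vee\sigma(H)$, convexity gives $e_{t,j}\le\mathbb E[\tilde e_{t,j}\mid\mathcal P_t]$. The two measurability properties of $v_j$ then yield $\mathbb E[v_je_{t,j}]\le\mathbb E\big[v_j\mathbb E[\tilde e_{t,j}\mid\mathcal F_u]\big]$. Sum over $j$. ∎

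### B.2 Moment Budget and Stability of the Weights

Let $\ell_t$ and $\ell_t^\star$ be the scores of the aggregate moments and the true moments. We first show

$$
\mathbb E[e^{\ell_t^\star-\ell_{t,j}}\mid\mathcal P_t]\le1,\qquad
\mathbb E[e^{\ell_{t,j^\circ}-\ell^\star_t}\mid\mathcal P_t]\le1+\chi_t .\tag{5}
$$

For a quantity $z\in[0,1]$ with mean $p$ and forecast $q$, the weighted AM–GM inequality gives

$$
\Big(\frac qp\Big)^z\Big(\frac{1-q}{1-p}\Big)^{1-z}\le z\frac qp+(1-z)\frac{1-q}{1-p}.
$$

The right side has mean at most one. If $p\in\{0,1\}$, then $z=p$ almost surely and the term with zero coefficient is omitted. The reciprocal ratio similarly has mean at most $1+(p-q)^2/[q(1-q)]$. Applying $\sqrt{xy}\le(x+y)/2$ to the two scored quantities proves (5).

**Lemma 7 (Budget and stability).** *For any truth,*

$$
\mathbb E\sum_t\{\operatorname{kl}(a^\star_t,a_t)+\operatorname{kl}(c^\star_{t,I_t},c_{t,I_t})\}\le\bar{\mathcal B}_T .
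$$

*Moreover, $\mathsf H_t=\sum_j(\sqrt{w_{t,j}}-\sqrt{w_{t-\tau,j}})^2$ satisfies $\sum_{t=\tau+1}^T\mathbb E\mathsf H_t\le\tau\bar{\mathcal B}_T/2$.*

*Proof.* Let $v_{t,j}$ be the right side of (3) multiplied by $L^{-1}\exp(\frac12\sum_{s<t}\ell^\star_s)$. Put $V_t=\sum_jv_{t,j}$ and $\Phi_t=-\mathbb E\log V_t$. Then $\Phi_1\ge0$. Since $\mathbb E[\ell_{t,j}-\ell_t^\star\mid\mathcal P_t]=\Delta_{t,j}/2$ and $V_{T+1}\ge v_{T+1,j}$ for each $j$, we also have $\Phi_{T+1}\le\bar{\mathcal B}_T/4$.

The first claim follows by the concavity argument of Montreuil et al. (2026). The function $e^{-\ell/2}$ is a product of powers of $a,1-a,c,1-c$ with nonnegative exponents summing to $1/2$, so it is concave. Flags only decrease $v_{t,j}$. Therefore $V_{t+1}/V_t\le e^{-(\ell_t-\ell^\star_t)/2}$, and

$$
\Phi_{t+1}-\Phi_t\ge\tfrac14\mathbb E\{\operatorname{kl}(a^\star_t,a_t)+\operatorname{kl}(c^\star_{t,I_t},c_{t,I_t})\}\ge0 .
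$$

Summing proves the budget.

For stability, put $Z_x=\sum_jw_{t-\tau,j}(v_{t,j}/v_{t-\tau,j})^x$. Then $\sum_j\sqrt{w_{t,j}w_{t-\tau,j}}=Z_{1/2}/\sqrt{Z_1}$. Hölder's inequality gives $Z_1\le Z_{1/2}^{2/3}Z_2^{1/3}$. Using $1-x\le-\log x$,

$$
\tfrac12\mathsf H_t\le-\log Z_{1/2}+\tfrac12\log Z_1\le-\log Z_1+\tfrac12\log Z_2 .
$$

Iterating the first inequality of (5) gives $\mathbb EZ_2\le1$, so $\mathbb E\log Z_2\le0$. Also $Z_1=V_t/V_{t-\tau}$. Hence $\mathbb E\mathsf H_t\le2(\Phi_t-\Phi_{t-\tau})$. Each nonnegative increment of $\Phi$ appears at most $\tau$ times when we sum over $t$. ∎

### B.3 What Screening Leaves Behind

**Lemma 8 (Screening).** *Under Assumption 2 with $\zeta\le\delta e^{-A/2}/L$, candidate $j^\circ$ is flagged with probability at most $2\delta$, and $\mathbb E\sum_jw_{t,j}D_j\le\omega_t+3\delta$.*

*Proof.* There are at most $T+1$ tests, each with at most $L$ events involving $j^\circ$. Fix one such event and a test with $n$ blocks. From each block's indicator, subtract its conditional probability given $\mathcal F_s$, where $s$ is the date just before its period. These are martingale differences with conditional range one. By the Azuma–Hoeffding inequality, their average exceeds $\sqrt{\lambda/(2n)}$ in absolute value with probability at most $2e^{-\lambda}$. The union of these failures has probability at most $\delta$.

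Let $\mathcal G$ be the event that none occurs and that the bounds of Assumption 2 hold. Then $\Pr(\mathcal G)\ge1-2\delta$. On $\mathcal G$, each of these frequencies is within $\rho_n$ of its $Q_{j^\circ}$-probability, so $j^\circ$ is never flagged. If $j$ is unflagged, the frequency of the event for $\{j,j^\circ\}$ is also within $\rho_n$ of its $Q_j$-probability. Hence every $j$ unflagged at round $t$ has $D_j\le2\rho_{n_0}$ and $D_j^0\le2\rho_{n(t)}$, so $D_j\le\omega_t$.

It remains to bound the flagged weight. By Cauchy–Schwarz and (5),

$$
\mathbb E[e^{-(\ell_{s,j}-\ell_{s,j^\circ})/2}\mid\mathcal P_s]\le\sqrt{1+\chi_s}\le e^{\chi_s/2}.
$$

Thus $M_{t,j}=\exp\{-\frac12\sum_{s<t}(\ell_{s,j}-\ell_{s,j^\circ}+\chi_s)\}$ has mean at most one. On $\mathcal G$, a flagged $j$ satisfies

$$
w_{t,j}\le w_{t,j}/w_{t,j^\circ}\le\zeta e^{A/2}M_{t,j}.
$$

Flagged candidates on $\mathcal G$ therefore contribute at most $L\zeta e^{A/2}\le\delta$ in expectation. The complement of $\mathcal G$ contributes at most $2\delta$. ∎

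### B.4 Proofs of the Regret Bounds

*Proof of Theorem 1.* Put $r_t=c^\star_{t,I_t}-\min_kc^\star_{t,k}$. Replacing $f_t$ by $y_t^\star$ lowers the conditional internal cost by $(f_t-y_t^\star)^2$. The conditional regret of round $t$ is therefore at most

$$
C_*r_t+4B^2(a_t-a_t^\star)^2,\tag{6}
$$

and it is also at most $C_*$.

For (i), we follow Montreuil et al. (2026). Let $m_t=(a_t-a_t^\star)^2+(c_{t,I_t}-c^\star_{t,I_t})^2$. Greedy optimality and (2) give $r_t\le\Lambda(\sqrt{m_t}+\epsilon/\sqrt2)+\xi_t$. Pinsker's inequality and Lemma 7 give $\mathbb E\sum_tm_t\le\bar{\mathcal B}_T/2$. Summing (6) and applying Cauchy–Schwarz yields $F(\bar{\mathcal B}_T)$.

For (ii), the normalized target and costs are $[0,1]$-valued functions of $O_t$ given $\mathcal P_t$. Hence $|c^0_{t,k}-c^\star_{t,k}|\le\bar e_t$ for every available $k$, and $|a_t-a_t^\star|\le\bar e_t+\epsilon/2$. Greedy optimality gives $r_t\le2\bar e_t$. Since $|a_t-a_t^\star|\le1$, expression (6) is at most $C_*(3\bar e_t+\epsilon/2)$.

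The weights $w_t$ depend on the same recent records as the errors, so we replace them by older weights. For $t>\tau$, the inequality $x\le2y+2(\sqrt x-\sqrt y)^2$ gives

$$
\bar e_t\le2\sum_jw_{t-\tau,j}e_{t,j}+2\mathsf H_t .
$$

Apply Lemma 6 with $v=w_{t-\tau}$, and then Lemma 8. Each $\mathbb E\alpha_s$ and $\mathbb E\alpha'_s$ is at most $\kappa+\delta$, so

$$
\mathbb E\bar e_t\le4\omega_{t-\tau}+8\kappa+2\eta+20\delta+2\,\mathbb E\mathsf H_t .
$$

Sum using Lemma 7, and charge $C_*$ for each of the first $\tau$ rounds. ∎

*Proof of Corollary 2.* Since $\operatorname{kl}$ is at most the $\chi^2$ divergence, $\Delta_{t,j^\circ}\le2\chi_t$. Also $\Delta_{t,j^\circ}\le2\log(2/\epsilon)$. Therefore

$$
\bar{\mathcal B}_T\le4\log L+8\delta\log(1/\zeta)+2A+2\delta T\log(2/\epsilon)=O(\lambda+A).
$$

All terms of Theorem 1(ii) other than $\sum_t\omega_t$ are thus $O(R)$.

For (i), use $\omega_t\le2\rho_{n_0}$ and $n_0\ge N/(2\tau)$ if $N\ge\tau$. Otherwise the claim follows from $\operatorname{Reg}_T\le C_*T$. For (ii), use $\omega_t\le2\Lambda'\rho_{n(t)}$ after the first period, together with $\tau\sum_{n\le T/\tau}n^{-1/2}\le2\sqrt{\tau T}$. For (iii), we have $2\rho_n<\gamma$ whenever $n>8\lambda/\gamma^2$. The stated archive length ensures this for $n_0$. Thus $\omega_t\le\kappa$ once $n(t)>8\lambda/\gamma^2$. ∎

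**Relation to moment separation.** At an archive date $s$, the mean squared difference between the forecasts of $j$ and $j^\circ$ is at most $e_{s,j}+e_{s,j^\circ}$. Suppose these differences sum to at least $N\gamma_{\rm H}^2$, as Montreuil et al. (2026) assume. Applying Lemma 6 at all but the first $\tau$ archive dates gives

$$
\gamma_{\rm H}^2\le2D_j+2\eta+8(\kappa+\delta)+\tau/N .
$$

## C Verifying the Assumptions for Switching Models

### C.1 Forgetting under Adaptive Observation

Let $S_t$ be the hidden state, either $z_t$ or $(z_t,\boldsymbol s_t)$. Write $p$ for its transition density and $\nu$ for its stationary law. Constants $c,C>0$ below depend only on $\Theta$ and may change between occurrences. In the linear case, $p\le p_{\max}=(2\pi q_{\min})^{-d/2}$.

We first record a moment bound. Unrolling the stationary recursion and applying Jensen's inequality gives

$$
\|\boldsymbol s_t\|^2\le\bar v(1-\varrho)\sum_{k\ge0}\varrho^k\|\boldsymbol n_{t-k}\|^2,\qquad\bar v=q_{\max}/(1-\varrho)^2,
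$$

with independent standard Gaussian vectors $\boldsymbol n_i$. Thus $\sum_{t=1}^n\|\boldsymbol s_t\|^2\le\bar v\sum_ix_i\|\boldsymbol n_i\|^2$ for deterministic $x_i\in[0,1]$ summing to $n$. It follows that

$$
\mathbb E\exp\Big(\sum_{t=1}^n\frac{\|\boldsymbol s_t\|^2}{4\bar v}\Big)\le\prod_i(1-x_i/2)^{-d/2}\le2^{dn/2}.\tag{7}
$$

**Lemma 9 (Adaptive forgetting).** *At dates $1,\dots,b$, reveal sets of channels, possibly empty, chosen from the values already revealed. Let $\pi^\mu$ and $\pi^\nu$ be the conditional laws of $S_b$ given the revealed data when $S_1\sim\mu$ and $S_1\sim\nu$. For finite-state models,*

$$
\mathbb E_\mu\operatorname{TV}(\pi^\mu,\pi^\nu)\le\pi_{\min}^{-1}(1-\pi_{\min}^2)^{b-1}.
$$

*For models in $\Theta$ and $\mu$ with density at most $p_{\max}$, the bound is $Ce^{-cb}+\mu(\|\boldsymbol s\|^2>cb-C)$.*

*Proof.* Let $Y$ be the revealed data and $f=(d\mu/d\nu)(S_1)$. Bayes' formula gives

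$$
\mathbb E_\mu\operatorname{TV}(\pi^\mu,\pi^\nu)=\tfrac12\mathbb E_\nu\big|\mathbb E_\nu[f\mid Y,S_b]-\mathbb E_\nu[f\mid Y]\big|.\tag{8}
$$

The selection rule depends only on revealed values, so it cancels from the posterior. Under $\nu$, the posterior path density is proportional to

$$
\nu(S_1)\prod_{t=2}^bp(S_{t-1},S_t)\prod_{t=1}^bg_t(S_t),
$$

where $g_t$ is the likelihood of the channels revealed at $t$. Draw two paths $S,S'$ independently from this posterior. Unconditionally, each is a stationary path of the chain.

Given the paths, mark each date $t=2,\dots,b$ independently with probability

$$
\min\Big\{1,\frac{p(S_{t-1},S'_t)\,p(S'_{t-1},S_t)}{p(S_{t-1},S_t)\,p(S'_{t-1},S'_t)}\Big\}.
$$

If there is a mark, exchange the two paths from the first marked date onward. At that date, the joint transition-and-mark factor is the minimum of the numerator and denominator above, which the exchange preserves. Earlier factors are untouched. Later factors and all likelihood products are symmetric in the two paths. The exchange therefore preserves the joint law of paths and marks given $Y$, and it maps $(S_1,S_b)$ to $(S_1,S'_b)$.

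For $G>0$, the right side of (8) with $f\wedge G$ in place of $f$ equals

$$
\sup_{0\le\phi\le1}\mathbb E_\nu\big[(f\wedge G)\{\phi(Y,S_b)-\phi(Y,S'_b)\}\big].
$$

By the exchange, the event that some date is marked contributes zero. The remainder $(f-G)_+$ adds at most $\mu(d\mu/d\nu>G)$ to (8). Hence

$$
\mathbb E_\mu\operatorname{TV}(\pi^\mu,\pi^\nu)\le G\Pr(\text{no mark})+\mu(d\mu/d\nu>G).\tag{9}
$$

In the finite-state case, every marking probability is at least $\pi_{\min}^2$ and $\nu\ge\pi_{\min}$. Take $G=1/\pi_{\min}$.

In the linear case, let $\mathcal K=\{\|\boldsymbol s\|^2\le32\bar v(d+1)\}$. By (7) and Markov's inequality, a path spends more than $b/8$ dates outside $\mathcal K$ with probability at most $e^{-b}$. If neither path does, at least $b/2-1$ transitions have all four endpoints in $\mathcal K$. Each is marked with probability at least $(\inf_{\mathcal K\times\mathcal K}p/p_{\max})^2\ge c$. Thus $\Pr(\text{no mark})\le Ce^{-c_1b}$ for some $c_1>0$.

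Also $\nu(\mathcal K)\ge1/2$ by (7), so stationarity gives $\nu(z,\boldsymbol s)\ge c\exp(-C\|\boldsymbol s\|^2)$. Therefore $d\mu/d\nu\le C\exp(C\|\boldsymbol s\|^2)$. Take $G=e^{c_1b/2}$ in (9). ∎

### C.2 Proof of Theorem 3

Apply Lemma 9 conditionally on earlier records and the seed. The resulting law $\mu$ is a mixture of transition laws, and it averages to $\nu$. In the linear case, (7) with $n=1$ bounds the averaged tail term by $Ce^{-cb}$. Let $\eta_b$ be the resulting bound: $Ce^{-cb}$ for linear models, and $\pi_{\min}^{-1}(1-\pi_{\min}^2)^{b-1}$ for finite-state models.

Later records depend on the past only through the hidden state. An arbitrary selection rule therefore gives Assumption 1 with $\eta=\eta_b$. When $Q_{j^\circ}$ is the truth, revealing no channel gives $\mathbb E\alpha_s\le\eta_b$, and revealing every channel gives $\mathbb E\alpha'_s\le\eta_b$.

**Approximation by a net.** Let $\theta,\theta'\in\Theta$ be within Euclidean distance $r$. Start both hidden chains from the stationary law of $\theta$, and run them for $\tau$ dates under their respective parameters. The Gaussian divergence formula and the bounds defining $\Theta$ give conditional divergences at most $Cr^2(1+\|\boldsymbol s\|^2)$ for each transition and emission. By (7) and Pinsker's inequality, the two runs are within $Cr\sqrt b$ in total variation.

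By Lemma 9 with no channel revealed, the last $2b+1$ records of the second run are within $Ce^{-cb}$ of stationarity under $\theta'$. The stationary block laws are thus within

$$
D^\circ=Cr\sqrt b+Ce^{-cb}.
$$

For the net point nearest the truth, it follows that $\mathbb E\alpha_s\le\eta_b+D^\circ$ and $\mathbb E\alpha'_s\le\eta_b+2D^\circ$. The second bound uses the fact that the expected distance between conditional laws is at most twice the distance between joint laws. Put $D^\circ=0$ when the truth is in the dictionary.

**Choice of parameters.** Choose $b$ and $r$ so that $\sigma=\eta_b+2D^\circ\le\bar n^{-3}/42$. This allows the stated $b$ in (i), and $b=O(\log\bar n)$ in the linear case. In (ii), $r$ is inverse polynomial in $\bar n$, so $\log L=O(\log\bar n)$.

Take $\kappa=1/\bar n$, $A=3$, and the remaining parameters as in Corollary 2. By Markov's inequality and a union bound, some $\alpha_s$ or $\alpha'_s$ exceeds $\kappa$ with probability at most $2\bar n^2\sigma$.

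We also have $\mathbb Ee_{t,j^\circ}\le5\sigma$ for every $t\ge1$. If $N\ge\tau$, this follows from Lemma 6. If $N<\tau$, claim (ii) is trivial. In the other two cases, $j^\circ$ is the truth, so Lemma 9 applies to every full window and a shorter window contains the entire observed history.

By (4), $\sum_t\chi_t\le2+8\bar n\sum_te_{t,j^\circ}$. This exceeds $3$ with probability at most $40\bar n^2\sigma$. The total failure probability is at most $1/\bar n\le\delta$, so Assumption 2 holds and $R=O(b\lambda)$.

Corollary 2(i) now proves (i) and (ii). For (iii), distinct stationary laws differ on some finite block. There is thus a fixed $\gamma>0$ with $D_j^0\ge\gamma$ for all $j\ne j^\circ$ and all large $b$. Apply Corollary 2(iii). ∎

## D Lower-Bound Constructions

In every construction, $B=1$, fees are zero, and the targets are independent and uniform on $\{\pm1/2\}$. The Bayes internal cost is $1/4$. An expert who forecasts $\varsigma y_t$, for a sign $\varsigma$, has cost $\mathbf 1\{\varsigma=-1\}$. Conditional regret is nonnegative at every round, so we may discard rounds.

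### D.1 Proof of Theorem 4

Put $r=b/2$ and $\gamma=\frac1{30}\min\{1,\sqrt{b\log L/N}\}$. Channel $0$ contains $y_t$ and an independent uniform priority $U_t$. Let $i(t)$ be the date in $[t-r,t-1]$ with the smallest priority. Each date $i$ carries a hidden vector of independent signs $(\varsigma_{i,k})_{k\le L}$, and channel $k$ is

$$
h_{t,k}=\varsigma_{i(t),k}\,y_t .
$$

Under $Q_j$, a sign is negative with probability $1/4-\gamma$ for expert $j$ and $1/4+\gamma$ for the others. An auxiliary law $Q_0$ uses $1/4+\gamma$ for all experts.

**Verifying the assumptions.** A sign vector used at date $t$ or later can have been used before $t$ only at dates in $(t-r,t)$. The last $b$ priorities determine $i(\cdot)$ at those dates and at $t$. Its signs that were not revealed there are independent of everything observed. The window predictor is therefore exact, $\eta=0$, and $\alpha'_s=0$. Records after date $s+b$ use only variables indexed after $s$, so $\alpha_s=0$. Exactness gives $\chi_t\le\epsilon$.

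**Information in the archive.** The index $i(t)$ changes with probability $2/(r+1)\le4/b$. The archive thus uses at most $1+4N/b\le5N/b$ sign vectors in expectation. Conditioning on all priorities and applying data processing bounds the divergence between the archive laws under $Q_j$ and $Q_0$ by

$$
\frac{5N}b\operatorname{kl}\big(\tfrac14-\gamma,\tfrac14+\gamma\big)\le\frac{5N}b\cdot\frac{64\gamma^2}3\le\frac{\log L}8 .
$$

Let $g_j\in[0,1]$ be functions of the archive with $\sum_jg_j\le n<L$. Data processing and $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$ give the Fano bound

$$
\frac1L\sum_j\mathbb E_{Q_j}g_j\le\frac{\frac18\log L+\log2}{\log(L/n)}.\tag{10}
$$

**Arbitrary routers.** Make expert $k$ available exactly when $\varsigma_{i(t),k}$ has not been revealed. This is a function of the observed past because $N\ge b$. Draw the true index $J$ uniformly.

Let $g_j$ be the probability under $Q_0$, given the archive, that expert $j$ is ever consulted. It is the same under $Q_j$, since the two conditional laws differ only in signs that cannot be seen before that consultation. Also $\sum_jg_j\le T$. For $L\ge\max\{T^2,256\}$, (10) shows that $J$ is never consulted with probability at least $1/2$.

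For $t\ge r$, the current sign vector is absent from the archive. If $J$ has not been consulted by the end of such a round, it was available with conditional cost $1/4-\gamma$, whereas the chosen action cost at least $1/4$. There are at least $T/2$ rounds with $t\ge r$. The regret averaged over $J$ is therefore at least $\gamma T/4$.

**Passive routers.** Further restrict the pool to a random set that contains each expert independently with probability $1/2$. Draw this set independently of $J$, the archive, and the initial weights.

Until the first consultation, all candidates predict the same law for the observed channel, so the weights stay fixed. An available expert $k$ has predicted cost $1/4+\gamma-2\gamma w_{1,k}$. Only an expert with $w_{1,k}>1/2$ can therefore be consulted first, and there is at most one.

By (10) with $n=1$ and $L\ge4$, that expert is $J$ with probability at most $5/8$. With probability at least $\frac38\cdot\frac14$, the pool contains $J$ and no expert of weight above $1/2$. The router then never consults. Its average regret is at least $3\gamma T/64$, which is the stated bound. In both cases, some value of $J$ attains the average. ∎

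### D.2 Proof of Proposition 5

**(i) Moment scores can be blind.** Let $\varsigma_t$ be independent signs, positive with probability $0.9$ under the true candidate and $0.1$ under its rival. Set

$$
h_{t,1}=\varsigma_{t-1}y_t,\qquad h_{t,2}=y_t+\varsigma_t/4 .
$$

The past affects $O_t$ only through $\varsigma_{t-1}$, which before date $t$ is revealed only by expert 2 at date $t-1$. Both assumptions thus hold with $b=1$, $\eta=\kappa=0$, and $A=\epsilon T$.

The earlier router initializes its filters on a fitting segment, so $\varsigma_{t-1}$ is known at every calibration date. The two candidates then predict the same target mean and the same three costs. Their weights remain equal for every $N$.

Withdraw expert 2 during deployment. The candidates agree in round 1. From round 2 onward, the mixture assigns cost $1/2$ to expert 1, so the router acts internally and the scores stay equal. Expert 1's true conditional cost is $0.1$, giving regret $0.15$ per round.

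The rival has block distance at least $0.8$. Corollary 2(iii) with $\gamma=0.8$ gives the claim for Algorithm 1.

**(ii) Mixing does not imply forgetting.** Let channel $0$ contain $y_t$, two fair signs $u_{t,1},u_{t,2}$, and a marker that occurs with probability $1/(4N)$, all independent. Put

$$
h_{t,k}=\varsigma_{t,k}y_t,\qquad\varsigma_{t+1,k}=\varsigma_{t,k}u_{t,k},
$$

with one exception. Under candidate $j\in\{1,2\}$, a marker at date $t$ causes $\varsigma_{t+1,3-j}$ to be redrawn fairly. Each stationary law is Markov, and its records from date $s+2$ onward are independent of $\mathcal F_s$. Hence $\alpha_s=\alpha'_s=0$ for $b=1$.

With probability at least $3/4$, the archive has no marker. On this event its law is the same under both candidates. Choose $J$ such that, given this event, $w_{1,J}\le1/2$ with probability at least $1/2$. Let $Q_J$ be the truth, and make only expert $J$ available.

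With probability at least $3/8$, both events occur. The candidates then predict identically through the first live marker, whose expected date is $4N$. Afterwards, the rival regards expert $J$'s sign as fair. The predicted cost of that expert is at least $(1-w_{1,J})/2\ge1/4$, so the router never consults again and its weights never move.

The oracle still recovers the sign from the archive and the observed $u_{t,J}$. It gains $1/4$ on half the remaining rounds in expectation. The regret is at least $\frac38\cdot\frac18(T-4N)$. ∎
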